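# Fixed-Step Reinforcement Learning at Evolutionarily Stable States: A Law of Large Numbers for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ agents who revise mixed strategies by the Cross rule of reinforcement learning, with a fixed step $\eta$ and expected payoffs bounded away from zero. Lahkar and Seymour showed that, in the deterministic limit of this process, the mean strategy converges to the Nash equilibrium of a negative definite game. We prove that the mean of the stochastic process follows this limit uniformly over the whole infinite horizon, in probability, as $\eta\to0$ and $N\to\infty$. Every agent is absorbed at a pure strategy, yet the final shares of the pure strategies approximate the equilibrium. The limiting initial distribution must give no mass to the boundary of the simplex. Under pairwise matching we also need $N\eta\to\infty$. The result extends to every evolutionarily stable state of a Lipschitz population game to which the limit dynamic converges, and requires neither a potential nor a regular equilibrium. A $3\times3$ example shows that linear stability cannot replace evolutionary stability.

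Keywords: Reinforcement Learning; Continuity Equation; Evolutionary Stability; Finite Populations.
JEL classification: C72; C73.

## 1 Introduction

A deterministic evolutionary dynamic is meant to summarize the random choices of many individuals. The approximation theorems behind it usually cover a bounded interval of time, whereas the predictions drawn from it concern the long run. For reinforcement learning this gap matters. Börgers and Sarin (1997) showed that the Cross (1973) rule with a small step follows the replicator dynamic on bounded intervals. They also showed that it ends at pure strategies, whatever the replicator dynamic does. An individual Cross learner therefore never settles at a mixed equilibrium.

Lahkar and Seymour (2010, 2013) placed the Cross rule in a large population and derived a limit dynamic for the distribution of mixed strategies, the *replicator continuity equation*. Their Theorem 7.1 states that in a negative definite game the mean $m_t$ of this distribution converges to the unique Nash equilibrium $x^*$, provided the initial distribution gives no mass to the boundary of the simplex. (We use the numbering of the 2010 version.) The limit $t\to\infty$ is taken there after the noise has been removed. The theorem thus leaves open where the learning process itself ends up.

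We answer this question. Let $\mu(k)$ be the mean strategy of $N$ agents after $k$ rounds with step $\eta$. For every negative definite game with payoffs in $(0,1]$, and every initial distribution allowed by Theorem 7.1, we prove that

$$\sup_{k\ge0}|\mu(k)-m_{\eta k}|\longrightarrow0\quad\text{in probability as }\eta\to0,\ N\to\infty. \tag{1}$$

When agents play the field, the two limits may be taken at any relative speed. Under pairwise matching we assume $N\eta\to\infty$. So with high probability the population approaches $x^*$ and never leaves its vicinity, although each of its members stops randomizing. More generally, (1) holds under the same conditions for Lipschitz payoff functions whenever $m_t$ converges to an evolutionarily stable state (ESS).

There are three obstacles. First, the game need not have a potential, and the entropy function used for the limit dynamic blows up as agents are absorbed. Second, the noise reshapes the population over about $\eta^{-2}$ rounds, and in doing so it destroys the force that holds the mean in place. Third, an action unused at $x^*$ may still be a best reply to it, so selection alone does not keep it out of play. We replace the entropy function by an inequality that looks backward in time, and we control the loss of actions through martingales.

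Several strands of earlier work are related. Small-step approximations for the Cross rule, also known as linear reward-inaction, go back to Norman (1972) and, in games, to Sastry, Phansalkar and Thathachar (1994). Hu et al. (2020) derive the population equation for a range of learning rules. Benaïm and Weibull (2003) obtain finite-horizon approximations and long exit times for populations of pure strategists. Mertikopoulos and Sandholm (2018) and Hadikhanloo et al. (2021) prove convergence of deterministic dynamics in strictly monotone games. Bauer et al. (2026) make interior equilibria attainable by adding mutation to the Cross rule; we leave the rule unchanged.

The closest precedent for our conclusion concerns market entry games, which have two actions and a potential. Duffy and Hopkins (2005) show that learners with decreasing steps sort into pure strategies in these games. Perepelitsa (2015) and Bou Dagher, Perepelitsa and Zatorska (2026) use kinetic equations to separate fast aggregate learning from slow sorting. We know of no earlier result of the form (1) for the fixed-step Cross rule at mixed equilibria of games without a potential.

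Section 2 describes the process and its limit. Section 3 proves a stability lemma for approximate solutions, and section 4 gives estimates for a single agent. Section 5 treats the two time scales. Section 6 contains the main theorems, and section 7 discusses limiting distributions. Section 8 gives two examples that mark the limits of the results, and section 9 concludes. The longer proofs are in the appendix.

## 2 The Cross Rule in Population Games

Let $\Delta$ be the simplex of mixed strategies over actions $1,\dots,n$, with vertices $e_i$. We write $|\cdot|$ for the $\ell^1$ norm. Products and exponentials of vectors are componentwise. A *game* is a Lipschitz map $\pi:\Delta\to[\rho,1]^n$ with $\rho>0$. A *matrix game* has $\pi(\mu)=U\mu$ with all $u_{ij}\in[\rho,1]$.

### 2.1 Matching and updating

Agent $a\in\{1,\dots,N\}$ holds a strategy $x^a(k)\in\Delta$ in round $k$. Initial strategies are deterministic. Angle brackets denote an average over agents, and $\mu(k)=\langle x(k)\rangle$. The agent draws an action $I^a$ from $x^a(k)$, receives a reward $r^a\in[0,1]$, and sets

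$$x^a(k+1)=x^a(k)+\eta\,r^a\,(e_{I^a}-x^a(k)),\qquad 0<\eta\le\tfrac12. \tag{2}$$

We consider two ways of generating rewards.

- **Playing the field.** Given the past, the pairs $(I^a,r^a)$ are independent, and the expected reward of action $i$ is $\pi_i(\mu(k))$. In a matrix game one may take $r^a=u_{I^aJ^a}$, with $J^a$ drawn independently from $\mu(k)$. We call this case *sampled opponents*.
- **Pairwise matching.** The game is a matrix game and $N\ge4$ is even. In each round the agents are paired uniformly at random and draw their actions independently. The reward is $u_{I^aJ^a}$, where $J^a$ is the partner's action.

A subscript $k$ on an expectation or variance means conditioning on the history before round $k$ is played. Put $\beta=0$ in the first scheme and $\beta=1/N$ in the second. The next lemma is proved in Appendix A.1.

**Lemma 2.1** *The conditional expected reward $\pi^a_i(k)$ of agent $a$ from action $i$ lies in $[\rho,1]$ and is within $\beta$ of $\pi_i(\mu(k))$. For functions determined by the past with $|\phi^a(i,r)|\le\Phi^a(i)$,*

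$$\operatorname{Var}_k\langle\phi(I,r)\rangle\le\frac7N\,\langle E_k\Phi(I)^2\rangle. \tag{3}$$

We usually omit the superscript $a$. By (2),

$$E_kx_i(k+1)=x_i(k)\,(1+\eta\alpha_i(k)),\qquad \alpha_i=\pi_i^a-x\cdot\pi^a\in[-1,1]. \tag{4}$$

### 2.2 The continuous time limit

Define

$$T_bx=\frac{xe^b}{x\cdot e^b},\qquad F(\xi\mid P)=\int_\Delta\frac{\xi x}{\xi\cdot x}\,P(dx).$$

Throughout, $P_0$ is a probability measure on $\Delta$ with $P_0(\partial\Delta)=0$. By dominated convergence, $F(\cdot\mid P_0)$ is continuous on $\mathbb R^n_+\setminus\{0\}$. It is homogeneous of degree zero, and $F(\xi\mid P_0)$ has the same support as $\xi$.

The replicator continuity equation transports each strategy along $\dot x_i=x_i(\pi_i(m_t)-x\cdot\pi(m_t))$, where $m_t$ is the mean of the current distribution $P_t$. As in Lahkar and Seymour (2010, sections 5 and 6), $P_t$ is the image of $P_0$ under $T_{\bar Y_t}$, where

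$$\frac{d\bar Y_t}{dt}=\pi(m_t),\qquad m_t=F(e^{\bar Y_t}\mid P_0),\qquad\bar Y_0=0. \tag{5}$$

A sequence of populations playing a fixed game is *admissible* if:

- $\eta\to0$ and $N\to\infty$;
- the initial empirical distributions converge weakly to $P_0$;
- under pairwise matching, $N\eta\to\infty$.

In either scheme, then, $\beta=o(\eta)$. Limits are taken along an admissible sequence, whose index $\nu$ is mostly suppressed. The symbol $o_P(1)$ denotes convergence to zero in probability. Positive constants $c,C$ may change from line to line and do not depend on $\nu$.

### 2.3 Evolutionary stability

A state $x^*$ is an *ESS* if there is a closed ball $\mathcal O\subseteq\Delta$ around it such that

$$G(\mu):=(x^*-\mu)\cdot\pi(\mu)>0\qquad\text{for all }\mu\in\mathcal O\setminus\{x^*\}.$$

For matrix games this is equivalent to the usual definition (Hofbauer and Sigmund, 1998). The ESS is *global* if we can take $\mathcal O=\Delta$. Letting $\mu\to x^*$ along segments shows that an ESS is a Nash equilibrium.

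Given an equilibrium $x^*$, let $S$ be its support and $B$ the set of remaining actions. We label the actions so that $1\in S$, and we write

$$z=\mu-x^*,\qquad Y(k)=\eta\sum_{l<k}\pi(\mu(l)),\qquad y_i=Y_i-Y_1.$$

## 3 Approximate Solutions of the Continuity Equation

Over any window of order $1/\eta$ rounds, the population moves almost as the continuity equation prescribes.

**Lemma 3.1** *For all $K,L>0$,*

$$\max\Big\{\big\langle|x(l)-T_{Y(l)-Y(k)}x(k)|\big\rangle:\ k\le K\eta^{-2},\ k\le l\le k+L/\eta\Big\}=o_P(1).$$

*Proof.* Fix an agent and a round $k$, and put $\hat x(l)=T_{Y(k)-Y(l)}x(l)$. By (4), the vector $T_{-\eta\pi(\mu(l))}x(l+1)-x(l)$ is $O(\eta)$ and has conditional mean $O(\eta^2+\eta\beta)=O(\eta^2)$. For bounded $b$, the maps $T_b$ have uniformly bounded first and second derivatives on $\Delta$. So the increments of $\hat x$ have the same two properties.

By the Azuma–Hoeffding inequality, $\max_l|\hat x(l)-x(k)|$ exceeds a given $\delta>0$ with probability at most $Ce^{-c/\eta}$. Now sum over $k$, apply the Lipschitz map $T_{Y(l)-Y(k)}$, and average over agents. ■

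Taking $k=0$ gives $\mu(l)=F(e^{Y(l)}\mid P_0)+o_P(1)$ uniformly in $l\le L/\eta$. Gronwall's inequality then yields the familiar finite-horizon approximation

$$\max_{k\le L/\eta}\big(|\mu(k)-m_{\eta k}|+|Y(k)-\bar Y_{\eta k}|\big)=o_P(1). \tag{6}$$

Consider next a sequence of measurable paths $(\Pi_t)_{0\le t\le t_\nu}$ of probability measures on $\Delta$. Let $\mu_t$ be the mean of $\Pi_t$, and put $Y_t=\int_0^t\pi(\mu_u)\,du$ and $y_{t,i}=Y_{t,i}-Y_{t,1}$. We call the sequence an *approximate solution* if, for each $L$,

$$\sup_{0\le t-s\le L}\big|\mu_t-F(e^{Y_t-Y_s}\mid\Pi_s)\big|\to0. \tag{7}$$

The exact solution qualifies. So does the empirical distribution in round $\lfloor t/\eta\rfloor$, for $t_\nu=O(1/\eta)$, along any sequence of outcomes on which the maxima in Lemma 3.1 tend to zero.

**Lemma 3.2** *Let $x^*$ be an ESS, and consider an approximate solution and times $s_\nu\le t_\nu$. Suppose that:*

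*(a) $\mu_{s_\nu}\to x^*$, and $\mu_s\in\mathcal O$ for $s_\nu\le s<t_\nu$;*

*(b) for each $j\in S$, $\sup_{s_\nu\le s\le t_\nu}|y_{s,j}-y_{t_\nu,j}|$ is bounded in $\nu$;*

*(c) for each $i\in B$, either $\mu_{t_\nu,i}\to0$ or $\sup_{s_\nu\le s\le t_\nu}(y_{s,i}-y_{t_\nu,i})$ is bounded in $\nu$.*

*Then $\mu_{t_\nu}\to x^*$.*

*Proof.* Write $t=t_\nu$. Fix $L$, and let $s\in[s_\nu,t]$ with $t-s\le L$. All errors below are uniform in such $s$. From (7),

$$|\mu_t-\mu_s|\le t-s+o(1),\qquad\mu_{s,i}\le e^L\mu_{t,i}+o(1). \tag{8}$$

The derivative of $\log(x\cdot e^{Y_u-Y_s})$ in $u$ is $(T_{Y_u-Y_s}x)\cdot\pi(\mu_u)$. Hence (7) and Jensen's inequality give

$$\int_s^t\mu_u\cdot\pi(\mu_u)\,du=\int_\Delta\log(x\cdot e^{Y_t-Y_s})\,\Pi_s(dx)+o(1)\ \ge\ \mu_s\cdot(Y_t-Y_s)+o(1).$$

It follows that

$$\int_s^tG(\mu_u)\,du\le(x^*-\mu_s)\cdot(y_t-y_s)+o(1)\le M|\mu_s-x^*|+o(1), \tag{9}$$

with $M$ independent of $L$. In the second inequality, the terms in $S$ are handled by (b). The term for $i\in B$ is $\mu_{s,i}(y_{s,i}-y_{t,i})$, which by (c) and (8) is either $o(1)$ or at most $M\mu_{s,i}$.

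Suppose that $|\mu_t-x^*|\ge\delta$ along a subsequence, for some small $\delta>0$. Let $g(\varepsilon)>0$ be the minimum of $G$ over points of $\mathcal O$ at distance at least $\varepsilon$ from $x^*$. Take $\varepsilon<\delta/2$, and take $L\geq1$ with $Lg(\varepsilon)>2M$.

For large $\nu$, some permitted $s$ has $|\mu_s-x^*|\le\varepsilon$. Indeed, if $t-s_\nu\le L$ we can use $s_\nu$, and otherwise the absence of such an $s$ contradicts (9) on $[t-L,t]$. By (8), $[s,t]$ contains $[t-\delta/3,t]$, and $|\mu_u-x^*|\ge\delta/2$ on the latter interval. So (9) gives $\delta g(\delta/2)/3\le M\varepsilon$, which is false for small $\varepsilon$. ■

Inequality (9) is an integrated form of the entropy argument of Lahkar and Seymour, and is related to the regret bound for exponential weights. Its advantage is that it assumes nothing about $\Pi_s$, which may have mass on the boundary.

To apply this deterministic lemma to random paths we use a selection principle. Suppose we are given countably many tight sequences of random variables, and countably many sequences that are $o_P(1)$. Call a sequence of outcomes, defined along some subsequence of $\nu$, *typical* if each variable of the first kind is bounded along it and each variable of the second kind tends to zero.

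**Lemma 3.3** *If every typical sequence has a subsequence along which $X\to0$, then $X=o_P(1)$.*

*Proof.* Otherwise $\Pr(|X|>\delta)>2\delta$ along a subsequence, for some $\delta>0$. For $p\geq1$, choose a bound for the $p$-th tight variable that fails with probability at most $2^{-p}\delta$. If $p_\nu\to\infty$ slowly enough, then with probability tending to one the first $p_\nu$ variables of the second kind are smaller than $1/p_\nu$ in absolute value. For large $\nu$, some outcome meets all these bounds and has $|X|>\delta$. These outcomes form a typical sequence, a contradiction. ■

## 4 The Behaviour of a Single Agent

The results of this section are proved in Appendix A.2. The first is a quantitative form of the classical absorption property of the Cross rule (Norman, 1972; Börgers and Sarin, 1997). It holds for any stream of expected rewards in $[\rho,1]$.

**Lemma 4.1** *Let $u$ be the total weight that an agent puts on a fixed set of actions. If $u\le\gamma\eta$ at a stopping time, then with conditional probability at least $1-2\gamma/\rho$ we have $u<\eta$ ever after and $u\to0$. Moreover, the agent's strategy converges almost surely to a vertex of $\Delta$.*

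We next separate selection from noise. Given a deterministic starting round $h$, put

$$D_i(k)=\prod_{h\le l<k}(1+\eta\alpha_i(l)),\qquad w_i(k)=\frac{x_i(k)}{D_i(k)}.$$

By (4), $w$ is a non-negative martingale. Lamberton and Pagès (2008) use a normalization of this kind for the two-armed bandit. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,

$$\left|\log\frac{D_i(k)}{D_1(k)}-\big(y_i(k)-y_i(h)\big)\right|\le\sum_{h\le l<k}\big(2\eta\beta+\eta^2\alpha_i(l)^2+\eta^2\alpha_1(l)^2\big). \tag{10}$$

For $R\ge2$, call an agent *$R$-regular from round $h$* if the following hold for every action $i$:

- **(R1)** $|w(k)|\le R$ for all $k\ge h$.
- **(R2)** If $x_i(k)\le\eta/R$ for some $k\ge h$, then $x_i<\eta$ from round $k$ on.
- **(R3)** $\displaystyle\eta^2\sum_{k\ge h}\frac{(1-x_i(k))^3}{D_i(k)}\,\mathbf 1\{x_i(k)>\eta/R\}\le2R^{5/2}$.

**Lemma 4.2** *With primes denoting values in round $k+1$, and for $i\ne j$,*

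$$\operatorname{Var}_kw_i'\le4\eta^2w_i/D_i,\qquad|\operatorname{Cov}_k(w_i',w_j')|\le16\eta^2w_iw_j. \tag{11}$$

*An agent fails to be $R$-regular with probability at most $C/R$, where $C$ depends only on $n$ and $\rho$.*

## 5 Two Time Scales

### 5.1 Elimination of unused actions

We first show that nearly all agents lose the actions outside $S$ for good, and that they do so before the noise has removed their mixing within $S$. The actions outside $S$ need not be strictly inferior at $x^*$. The proof is in Appendix A.3.

**Proposition 5.1** *Let $x^*$ be an ESS, and suppose that $m_t\to x^*$. There are $\lambda>0$ and deterministic rounds $h$, with $\eta h\to\infty$ and $\eta^2h\to0$, such that:*

*(i) $\max_{k\le h}|\mu(k)-m_{\eta k}|=o_P(1)$;*

*(ii) $\langle x_j(h)x_l(h)\rangle\ge\lambda-o_P(1)$ for all $j,l\in S$;*

*(iii) the fraction of agents with $x_i(k)\ge\eta$ for some $i\in B$ and some $k\ge h$ is $o_P(1)$.*

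### 5.2 Neutral drift

Over the next $O(\eta^{-2})$ rounds, the distribution drifts among distributions whose mean is near $x^*$. This picture of slow motion along a set of rest points is familiar from Katzenberger (1991). Here the dimension grows with $N$ and the motion reaches the boundary, so we argue directly. The next result, proved in Appendix A.4, says that cumulative selection is negligible as long as the mean stays near $x^*$.

**Proposition 5.2** *Let $x^*$ be a Nash equilibrium. Let $h$ be deterministic rounds at which $z(h)=o_P(1)$ and properties (ii) and (iii) above hold. Put $b_j(k)=y_j(k)-y_j(h)$ and $\|b\|=\max_{j\in S}|b_j|$. Fix $K>0$ and a deterministic sequence $\varepsilon_\nu\to0$. Let $\theta$ be the first round $k\ge h$ at which*

$$\|b(k)\|>1,\qquad\text{or}\qquad|z(k)|>\varepsilon_\nu,\qquad\text{or}\qquad k=h+\lfloor K\eta^{-2}\rfloor.$$

*Then $\max_{h\le k\le\theta}\|b(k)\|=o_P(1)$. Moreover, for each $\delta>0$, the fraction of agents with $|D_j(k)-1|>\delta$ for some $j\in S$ and $h\le k\le\theta$ is $o_P(1)$.*

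## 6 Application to classes of games

### 6.1 Games with an evolutionarily stable state

We can now prove the main theorem.

**Theorem 6.1** *Let $x^*$ be an ESS of a Lipschitz game $\pi:\Delta\to[\rho,1]^n$, where $\rho>0$. Suppose that $P_0(\partial\Delta)=0$ and that the solution of (5) satisfies $m_t\to x^*$. Then along every admissible sequence,*

$$\sup_{k\ge0}|\mu(k)-m_{\eta k}|\to0\quad\text{in probability}.$$

*In each population, every agent's strategy converges almost surely to a pure strategy. The vector $\mu(\infty)$ of final shares tends to $x^*$ in probability.*

*Proof.* Take $h$ from Proposition 5.1. Since $\eta h\to\infty$, the first assertion follows once we show that $\sup_{k\ge h}|z(k)|=o_P(1)$. Fix $R\ge2$, and put $K=33nR^{5/2}$ and $h'=h+\lfloor K\eta^{-2}\rfloor$.

*Rounds from $h$ to $h'$.* Let $\theta'$ be the first round $k\ge h$ at which $\|b\|>1$, or $\mu\notin\mathcal O$, or $k=h'$. Take a sequence of outcomes that is typical for the variables in Lemma 3.1, with integer parameters, and in Proposition 5.1. Apply Lemma 3.2 with $s_\nu=\eta h$, and with $t_\nu/\eta$ the round in $[h,\theta']$ at which $|z|$ is largest. Its conditions (a), (b) and (c) follow from Proposition 5.1(i), the definition of $\theta'$, and Proposition 5.1(iii). By Lemma 3.3,

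$$\max_{h\le k\le\theta'}|z(k)|=o_P(1).$$

Choose $\varepsilon_\nu\to0$ so that this maximum is at most $\varepsilon_\nu$ with probability tending to one. On that event $\theta'$ equals the time $\theta$ of Proposition 5.2, and the stop is not caused by $z$. By that proposition, with probability tending to one it is not caused by $b$ either. Hence $\theta=h'$ with probability tending to one, and $\max_{h\le k\le h'}|z(k)|=o_P(1)$.

*Rounds after $h'$.* Consider an agent who is $R$-regular from round $h$, has $D_j\le2$ on $[h,h']$ for all $j\in S$, and has $x_i<\eta$ from round $h$ on for all $i\in B$. By (R3), for each $j\in S$ there are at most $32R^{5/2}\eta^{-2}$ rounds in $[h,h']$ with $\eta/R<x_j\le1/2$.

By the choice of $K$, there is therefore a round in $[h,h']$ at which every $j\in S$ has $x_j\le\eta/R$ or $x_j>1/2$. The second alternative holds for at most one $j$. By (R2), all of the agent's weights except one stay below $\eta$ from round $h'$ on. Thus

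$$\sup_{k\ge h'}|\mu(k)-\mu(h')|\le2n\eta+2f_R+o_P(1),$$

where $f_R$ is the fraction of agents who are not $R$-regular. Since $Ef_R\le C/R$, for every $\delta>0$ we get

$$\limsup_\nu\ \Pr\Big(\sup_{k\ge h}|z(k)|>\delta\Big)\le\frac{C}{R\delta}.$$

Letting $R\to\infty$ proves the first assertion. The others follow from it and Lemma 4.1. ■

### 6.2 Negative definite games

A matrix game is *negative definite* if $v\cdot Uv<0$ for every non-zero $v$ whose coordinates sum to zero. More generally, a game is *strictly monotone* if $(\mu-\mu')\cdot(\pi(\mu)-\pi(\mu'))<0$ whenever $\mu\ne\mu'$. The Nash equilibrium of such a game is a global ESS, because

$$G(\mu)=-(\mu-x^*)\cdot(\pi(\mu)-\pi(x^*))+(x^*-\mu)\cdot\pi(x^*).$$

**Theorem 6.2** *Let $x^*$ be a global ESS of a Lipschitz game $\pi:\Delta\to[\rho,1]^n$, where $\rho>0$. In particular, $x^*$ may be the Nash equilibrium of any negative definite matrix game with entries in $(0,1]$. For every $P_0$ with $P_0(\partial\Delta)=0$, we have $m_t\to x^*$, and all conclusions of Theorem 6.1 hold along every admissible sequence.*

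Only the convergence of $m_t$ remains to be shown. For negative definite matrix games, this is the assertion of Lahkar and Seymour's Theorem 7.1. Appendix A.5 derives it from Lemma 3.2 for any global ESS. A positive affine change of payoffs only rescales time in (5), so the restriction to entries in $(0,1]$ loses nothing of their convergence result.

## 7 Limiting distributions

Under the continuity equation, the limiting distribution of strategies depends on $P_0$ and may be spread over the interior of $\Delta$ (Lahkar and Seymour, 2010, section 8). Theorem 6.1 shows that the opposite order of limits gives a different answer. If $k\to\infty$ first, the limit is $\sum_ix_i^*\delta_{e_i}$. So the limits can be exchanged for the mean, but in general not for the distribution.

The same holds for the discrete-time, infinite-population dynamic from which they derive the continuity equation (their equation (9)). In that dynamic $P^\eta(0)=P_0$, and $P^\eta(k+1)$ is the law of $x+\eta u_{IJ}(e_I-x)$. Here $x$ has law $P^\eta(k)$, $I$ is drawn from $x$, and $J$ is drawn independently from the mean $m^\eta(k)$ of $P^\eta(k)$.

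**Corollary 7.1** *For a matrix game satisfying the hypotheses of Theorem 6.1, $\sup_k|m^\eta(k)-m_{\eta k}|\to0$ as $\eta\to0$. Moreover, in the weak sense,*

$$\lim_{\eta\to0}\lim_{k\to\infty}P^\eta(k)=\sum_ix_i^*\delta_{e_i}.$$

*Proof.* Use sampled opponents, with initial empirical distributions tending to $P_0$. For fixed $\eta$ and $k$, the empirical distribution in round $k$ tends to $P^\eta(k)$ in probability as $N\to\infty$. This follows by induction from conditional independence and the weak continuity of the updating map.

If the first assertion failed along some $\eta_\nu\to0$ and $k_\nu$, then sufficiently large $N_\nu$ would contradict Theorem 6.1. Next, $P^\eta(k)$ is the law of a single agent's strategy, which converges to a vertex by Lemma 4.1. So $P^\eta(k)$ converges to a measure on the vertices, and the first assertion identifies its weights as $\eta\to0$. ■

## 8 Simple examples

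### 8.1 Negative semi-definite games

Convergence of $m_t$ is necessary for (1). Indeed, $\mu(k)$ converges almost surely and $|\dot m_t|\le1$. So the set of limit points of $m_t$ has diameter at most $2\sup_k|\mu(k)-m_{\eta k}|+2\eta$.

Now take constant-sum Rock–Paper–Scissors, with $P_0$ a point mass at an interior strategy other than the equilibrium. Then $m_t$ is a non-constant periodic orbit of the replicator dynamic, and (1) fails. Hence Theorem 6.2 does not extend to all negative semi-definite games.

### 8.2 Linear stability: a $3\times3$ example

One might expect (1) to hold at any linearly stable equilibrium. This is false, because the noise changes the covariance of actions in the population, and stability can depend on that covariance. Let $\mathbf J$ be the $3\times3$ matrix of ones, and put

$$U=\frac12\mathbf J+\frac18\begin{pmatrix}0&-3&3\\2&0&-2\\-1&1&0\end{pmatrix}-\epsilon\,\mathrm{Id},\qquad0<\epsilon<\frac14. \tag{12}$$

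The barycentre $x^*$ is a Nash equilibrium. The linearization of the replicator dynamic there has eigenvalues $(-\epsilon\pm\mathrm i\sqrt{11}/8)/3$, so $x^*$ is a hyperbolic sink. The following is proved in Appendix A.6.

**Proposition 8.1** *Let $\epsilon>0$ be sufficiently small. Suppose that (12) is played against sampled opponents and that all agents start at $x^*$, so that $m_t\equiv x^*$. Then (1) fails along every sequence with $\eta\to0$, $N\to\infty$ and $\eta\log N\to0$.*

## 9 Discussion and Conclusion

A Cross learner with a fixed step cannot sustain a mixed strategy, but a large population of such learners can sustain a mixed equilibrium approximately. Under the hypotheses of Theorem 6.1, selection brings the mean near the ESS in order $1/\eta$ rounds. Noise then sorts most agents into pure strategies within order $1/\eta^2$ rounds, and evolutionary stability keeps the mean in place while it does so. The continuity equation therefore gives the right long-run aggregate, even after it has ceased to describe individual strategies.

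Two questions remain open. Our compactness argument gives no rate of convergence in (1). We also do not know whether the condition $N\eta\to\infty$ can be dropped under pairwise matching. An agent never meets herself, which biases her payoffs by $O(1/N)$, and without this condition the bias can act as quickly as the noise.

## A Appendix

### A.1 Proof of Lemma 2.1

Only pairwise matching needs proof. The partner's action $J^a$ is independent of $I^a$. Its law is $\mu^{-a}$, the mean strategy of the other agents. Since $\mu-\mu^{-a}=(x^a-\mu^{-a})/N$, the first assertion follows.

Let $a\ne a'$. Except with probability $1/(N-1)$, their partners are a uniform pair of distinct agents outside $\{a,a'\}$. If the two partners were chosen independently, the same would be true except with probability at most $3/(N-1)$. Hence, given $(I^a,I^{a'})$, the law of $(J^a,J^{a'})$ is within total variation distance $3/(N-1)$ of $\mu^{-a}\otimes\mu^{-a'}$. Therefore

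$$|\operatorname{Cov}_k(\phi^a,\phi^{a'})|\le\frac6{N-1}\,E_k\Phi^a\,E_k\Phi^{a'}.$$

Summing over pairs and adding the variances gives (3). ■

### A.2 Proofs for Section 4

*Proof of Lemma 4.1.* Put $\phi=\min\{1,2u/(\rho\eta)\}$, and suppose $\phi<1$. With probability $u=\rho\eta\phi/2$ the agent plays in the given set, and then $\phi'\le1$. Otherwise $\phi'=(1-\eta r)\phi$. So

$$E_k\phi'\le\rho\eta\phi/2+(1-\rho\eta)\phi=(1-\rho\eta/2)\phi.$$

Thus $\phi$ is a supermartingale, and $E\sum_k\phi\mathbf 1\{\phi<1\}<\infty$. Started from $u\le\gamma\eta$, it reaches $1$ with probability at most $2\gamma/\rho$. If it never does, then $u<\eta$ throughout and $u\to0$.

In any round some action has $x_i\ge1/n$. With probability at least $\rho/(2n)$, the agent plays it and receives at least $\rho/2$. This multiplies $1-x_i$ by at most $1-\rho\eta/2$. A run of such rounds, of length depending only on $\rho$ and $\eta$, makes $1-x_i\le\rho\eta/4$. So the conditional probability of converging to a vertex is bounded away from zero in all rounds. Lévy's zero–one law completes the proof. ■

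*Proof of Lemma 4.2.* We have $|x_i'-x_i|\le\eta|\mathbf 1\{I=i\}-x_i|$. Hence $E_k(x_i'-x_i)^2\le\eta^2x_i$ and $E_k|(x_i'-x_i)(x_j'-x_j)|\le3\eta^2x_ix_j$. Together with (4) and $D_i'\ge D_i/2$, this gives (11).

Condition (R1) fails with probability at most $1/R$, because $|w|$ is a martingale starting at $1$. By Lemma 4.1, (R2) fails with probability at most $2n/(\rho R)$.

For (R3), put $V=\sqrt{x_i'}$. If $I\ne i$, then $V\le\sqrt{x_i}$. If $I=i$, then $V-\sqrt{x_i}\ge\eta r(1-x_i)/(2\sqrt{x_i+\eta})$. Conditioning on whether $I=i$ gives

$$\operatorname{Var}_kV\ge\frac{\rho^2\eta^2x_i(1-x_i)^3}{4(x_i+\eta)}.$$

Now $E_kV=(E_kV^2-\operatorname{Var}_kV)^{1/2}$ and $E_kV^2=x_i(1+\eta\alpha_i)\le2x_i$. Therefore

$$E_k\sqrt{w_i'}\le\sqrt{w_i}\left(1-\frac{\rho^2\eta^2(1-x_i)^3}{16(x_i+\eta)}\right).$$

So $Q_i=\eta^2\sum_{k\ge h}\sqrt{w_i}\,(1-x_i)^3/(x_i+\eta)$ has expectation at most $16/\rho^2$. If $w_i\le R$ and $x_i>\eta/R$, then

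$$\frac1{D_i}=\frac{w_i}{x_i}\le\frac{2R^{3/2}\sqrt{w_i}}{x_i+\eta}.$$

Thus (R1) and $Q_i\le R$ imply (R3), and Markov's inequality finishes the proof. ■

### A.3 Proof of Proposition 5.1

The weight on a rare action behaves like a branching process, which dies out once an intrinsic clock has run long enough (Feller, 1951). We attach such a clock to each action. If the clock becomes large, nearly all agents lose the action. If it stays bounded, the action keeps a visible share of the population, which Lemma 3.2 rules out.

#### A.3.1 Stopping times and moment bounds

The set $\{\xi\in\Delta:F(\xi\mid P_0)=x^*\}$ is compact, its points have support $S$, and it contains every limit point of $e^{\bar Y_t}/|e^{\bar Y_t}|$. Hence there is a constant $\Xi$ such that

$$\xi_i/\xi_1\le\Xi/2\ \ \text{for all }i,\qquad\xi_j/\xi_1\ge2/\Xi\ \ \text{for }j\in S, \tag{13}$$

both on this set and for $\xi=e^{\bar Y_t}$, $t\ge0$. Choose deterministic rounds $k_0$ with $\eta^2k_0\to0$, and with $\eta k_0\to\infty$ so slowly that (6) holds over $k\le k_0$.

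From now on $\xi_i(k)=e^{y_i(k)}$. Thus $\xi_1=1$, and each $\xi_i$ changes by a factor of at most $2$ per round. We start $D$ and $w$ at round $0$, and define:

- the clock $\Lambda_i(k)=\eta^2\sum_{l<k}1/\xi_i(l)$;
- $\sigma_i$, the first round with $\xi_i>\Xi$;
- $\tau$, the first round $k$ at which $\xi_j\notin[1/\Xi,\Xi]$ for some $j\in S$, or $k\ge k_0$ and $\mu(k)\notin\mathcal O$, or $k=\lfloor\eta^{-2}\rfloor$;
- for each agent, $\zeta$, the first round with $\sum_{i:\,\xi_i>2\Xi}x_i>1/2$.

By (10), $D_i/D_1$ and $\xi_i$ agree up to a constant factor for $k\le\tau$. They agree up to a factor $1+o(1)$ when $\eta^2k\to0$. We always have $w_1D_1\le1$, and before $\zeta$ we have $\sum_{l:\,\xi_l\le2\Xi}w_lD_l\ge1/2$. Consequently

$$w_1D_i\le C\xi_i\quad(k\le\tau),\qquad\qquad\frac1{D_i}\le\frac{C|w|}{\xi_i}\quad(k\le\tau,\ k<\zeta). \tag{14}$$

For an action $i$ and an integer $M\ge1$, let $\tau_{i,M}$ be the last round $k\le\tau$ with $\Lambda_i(k)\le M$. This is a stopping time, since $\Lambda_i$ is predictable. Let $\tilde w$ be $w$ stopped at $\zeta\wedge\tau_{i,M}$.

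**Lemma A.1** *The variable $\max_k\langle\tilde w_i|\tilde w|\rangle$ is tight, and $\max_k|\langle\tilde w_i\rangle-\mu_i(0)|=o_P(1)$. For $j\in S$ and $0<s\le1$,*

$$E\max_{k\le\zeta\wedge\tau\wedge s\eta^{-2}}(w_j(k)-x_j(0))^2\le Cs. \tag{15}$$

*Proof.* Put $X=w_i|w|$ and $d_k=\eta^2(1+1/\xi_i(k))$. Before the stop, (11) and (14) give $E_kX(k+1)\le(1+C_1d_k)X(k)$ for a constant $C_1$. With $\Gamma_k=\prod_{l<k}(1+(C_1+1)d_l)$, this becomes

$$E_k\frac{X(k+1)}{\Gamma_{k+1}}\le\frac{X(k)}{\Gamma_k}-\frac{d_kX(k)}{\Gamma_{k+1}}.$$

Up to the stop, $1\le\Gamma_k\le e^{(C_1+1)(M+1)}$. The population average of the stopped $X/\Gamma$ is a non-negative supermartingale, which proves tightness. We also see that the stopped $X$ has bounded expectation, and that $E\sum d_kX(k)\le C$, where the sum is over rounds before the stop.

Apply (3) to the increments of $\langle\tilde w_i\rangle$, with $\Phi(I)=\eta|\mathbf 1\{I=i\}-x_i|/D_i'$ for agents not yet stopped. Since $E_k\Phi^2\le Cd_kX(k)$, the martingale $\langle\tilde w_i\rangle$ has total variance $O(1/N)$. Doob's inequality gives the second assertion.

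For $j\in S$ and $M\ge\Xi$ we have $\tau_{j,M}=\tau$ and $d_k\le C\eta^2$. So each increment of $\tilde w_j$ has second moment at most $C\eta^2$, and Doob's inequality gives (15). ■

#### A.3.2 The argument along a typical sequence

We use Lemma 3.3 with the following variables:

- those in Lemma 3.1 and Lemma A.1, with integer parameters;
- the error in (6) over $k\le k_0$;
- $\sum_{p\ge1}2^pf_{4^p}$, where $f_R$ is the fraction of agents who are not $R$-regular from round $0$;
- for $j\in S$, the sum over $p\ge1$ of $2^p$ times the population average of the maximum in (15) at $s=4^{-p}$.

The last two have bounded expectations, and so are tight. Fix a typical sequence of outcomes. Along it, $\limsup_\nu f_{4^p}\to0$ as $p\to\infty$. Also, whenever $\eta^2\kappa\to0$,

$$\Big\langle\max_{k\le\zeta\wedge\tau\wedge\kappa}(w_j(k)-x_j(0))^2\Big\rangle\to0\qquad(j\in S). \tag{16}$$

For such $\kappa$, and $R=4^p$, call an agent *good* if she is $R$-regular and $w_1\ge1/R$ up to round $\zeta\wedge\tau\wedge\kappa$. By (16) and $P_0(\partial\Delta)=0$, the upper limit of the fraction of agents who are not good tends to zero as $R\to\infty$. Below, "almost all agents" means all but a fraction tending to zero.

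Pass to a subsequence along which $\Lambda_i(\sigma_i\wedge\tau\wedge\lfloor\eta^{-2}/q\rfloor)$ converges in $[0,\infty]$ for every $i\in B$ and every integer $q\ge1$. Call $i$ *vanishing* if this limit is infinite for every $q$, and *persistent* otherwise. For vanishing $i$, letting $q$ grow slowly gives rounds $\kappa_i$ with

$$\kappa_i\le\sigma_i\wedge\tau,\qquad\eta^2\kappa_i\to0,\qquad\Lambda_i(\kappa_i)\to\infty.$$

Choose one $q$ for which all persistent actions have a finite limit, and put

$$\tau'=\tau\wedge\lfloor\eta^{-2}/q\rfloor\wedge\min\{\sigma_i:i\text{ persistent}\}.$$

For some integer $M$, every persistent $i$ has $\Lambda_i(\tau')\le M$, and has $\xi_i\le2\Xi$ up to round $\tau'$. By (13) and the choice of $k_0$, we have $\tau'>k_0$ for large $\nu$, and $\mu(k_0)\to x^*$.

**Step 1.** *Almost all agents have $\zeta>\tau'$, and have $x_i<\eta$ from round $\kappa_i$ on for every vanishing $i$ with $\kappa_i\le\tau'$.*

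Take a good agent, with $\kappa=\max_i\kappa_i$, and a vanishing $i$ with $\kappa_i\le\zeta$. For $k<\kappa_i$, (14) gives

$$\frac1{D_i}\ge\frac1{CR\,\xi_i},\qquad1-x_i\ge w_1D_1\ge\frac1{CR^2}.$$

If $x_i>\eta/R$ in all these rounds, then (R3) bounds $\Lambda_i(\kappa_i)$ in terms of $R$. This is impossible for large $\nu$. So by (R2), $x_i<\eta$ from round $\kappa_i$ on.

Suppose this agent has $\zeta\le\tau'$. In round $\zeta$, some action $l$ has $\xi_l>2\Xi$ and $x_l>1/(2n)$. This action is neither in $S$ nor persistent. So it is vanishing, and $\kappa_l\le\sigma_l<\zeta$. But then $x_l(\zeta)<\eta$, a contradiction. Letting $R\to\infty$ proves the step.

**Step 2.** *There is $c>0$ such that, for large $\nu$, $\mu_i(k)\ge c\,\xi_i(k)$ for every persistent $i$ and every $k\le\tau'$.*

Here $k\le\tau_{i,M}$. By Lemma A.1, $\langle\tilde w_i\rangle\to\int x_i\,dP_0>0$ uniformly in $k$, and $\langle\tilde w_i|\tilde w|\rangle$ is bounded. By Step 1 and the Cauchy–Schwarz inequality, agents with $\zeta\le k$ contribute $o(1)$ to $\langle\tilde w_i\rangle$. The other agents have $x_i\ge\xi_iw_i/(C|w|)$, by (14). A second use of the Cauchy–Schwarz inequality gives

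$$\mu_i(k)\ge\frac{\xi_i(k)}C\cdot\frac{\langle w_i\mathbf 1\{\zeta>k\}\rangle^2}{\langle\tilde w_i|\tilde w|\rangle}\ge c\,\xi_i(k).$$

**Step 3.** *If $k_0\le k_\nu\le\tau'$ and $\eta^2k_\nu\to0$, then $z(k_\nu)\to0$.*

We apply Lemma 3.2 between rounds $k_0$ and $k_\nu$. Conditions (a) and (b) hold because $k_\nu\le\tau$. Every subsequence has a further subsequence on which each $i\in B$ falls under one of three cases, and (c) holds in each case.

- If $k_\nu>\sigma_i$, then $i$ is vanishing and $\kappa_i<k_\nu$. So $\mu_i(k_\nu)\to0$ by Step 1.
- If $\xi_i(k_\nu)\to0$, take $\kappa=k_\nu$. Good agents with $\zeta>\tau'$ have $x_i\le CR^2\xi_i$ by (14). So again $\mu_i(k_\nu)\to0$.
- If $k_\nu\le\sigma_i$ and $\xi_i(k_\nu)$ is bounded away from zero, then $y_i(k)-y_i(k_\nu)$ is bounded above for $k\le k_\nu$.

**Step 4.** *We have $\liminf\eta^2\tau'>0$. For $k_\nu$ as in Step 3 and $j,l\in S$, we have $\liminf\langle x_j(k_\nu)x_l(k_\nu)\rangle\ge\lambda$, where*

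$$\lambda=\Xi^{-4}\min_{j,l\in S}\int x_jx_l\,dP_0>0.$$

Pass to a subsequence along which $\xi_j(k_\nu)\to\xi_j^\infty$ for $j\in S$, and put $\xi_i^\infty=0$ for $i\in B$. By Step 3, the average weight on $B$ tends to zero. On $S$ we have $x_j=w_jD_j$, where $D_j/D_1\to\xi_j^\infty$. Also $w_j-x_j(0)\to0$ for almost all agents, by (16) and Step 1.

So the empirical distribution in round $k_\nu$ tends to the image of $P_0$ under $x\mapsto\xi^\infty x/(\xi^\infty\cdot x)$. Its mean is $x^*$ by Step 3. Hence $\xi^\infty$ satisfies (13), which gives the bound $\lambda$.

If $\eta^2\tau'\to0$ along a subsequence, we may take $k_\nu=\tau'$. By (13) and Step 3, none of the conditions defining $\tau$ is met in that round. By Steps 2 and 3, $\xi_i(\tau')\to0$ for persistent $i$, so $\tau'\ne\sigma_i$. Finally, $\tau'<\lfloor\eta^{-2}/q\rfloor$. This contradicts the definition of $\tau'$.

**Step 5.** *No action is persistent.*

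Suppose that some action is persistent. The clocks of the persistent actions are bounded at $\tau'$, and $\liminf\eta^2\tau'>0$. So there are rounds $k_\nu\in[\tau'/2,\tau')$ at which $\xi_i(k_\nu)$ is bounded away from zero for all persistent $i$ at once.

For large $\nu$, these rounds come after $k_0$ and after every $\kappa_i$. By Step 1, $\mu_i(k_\nu)\to0$ for vanishing $i$. Persistent actions satisfy the other alternative in Lemma 3.2(c). That lemma gives $\mu(k_\nu)\to x^*$, which contradicts Step 2.

**Conclusion.** Steps 3 and 4 and Lemma 3.3 show that (i) and (ii) hold for every deterministic $h\ge k_0$ with $\eta^2h\to0$. Steps 1, 4 and 5 and Lemma 3.3 show that (iii) holds with $h=\lceil s\eta^{-2}\rceil$, for each fixed $s>0$. It therefore also holds for some deterministic $s_\nu$ tending to zero slowly enough. Take $h=\max\{k_0,\lceil s_\nu\eta^{-2}\rceil\}$. ■

### A.4 Proof of Proposition 5.2

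Start $D$ and $w$ at round $h$, and put $W=\sum_{j\in S}w_j$. For each agent, let $\chi$ be the first round $k\ge h$ at which $|W-1|>1/2$ or $x_i\ge\eta$ for some $i\in B$. A tilde now denotes stopping at $\chi\wedge\theta$. Constants may depend on $K$, and all errors are uniform in $h\le k\le\theta$.

The payoffs at $x^*$ are equal on $S$. So before the stop, $\alpha_j=O(\varepsilon_\nu+\beta+\eta)$ for $j\in S$. By (10) and $\beta=o(\eta)$, we get $\log(D_j/D_1)=b_j+o(1)$. Since $\sum_{j\in S}w_jD_j=1-O(\eta)$ before $\chi$,

$$D_j=\frac{e^{b_j}}{\sum_{l\in S}w_le^{b_l}}\,(1+o(1))\qquad(j\in S,\ k\le\theta,\ k<\chi). \tag{17}$$

In particular, these $D_j$ are bounded above and away from zero. So the martingales $\tilde w_j$, $j\in S$, are bounded and have increments $O(\eta)$.

**Averages.** By (3), $\langle\tilde w_j\rangle$ has total variance $O(1/N)$. For $j\in S\setminus\{1\}$, (11) shows that $(1-16\eta^2)^{-(k-h)}\langle\tilde w_1\tilde w_j\rangle$ is a submartingale. By (3), its martingale part also has variance $O(1/N)$. Doob's inequality and the hypotheses at round $h$ give

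$$\langle\tilde w_j\rangle=x_j^*+o_P(1)\quad(j\in S),\qquad\langle\tilde w_1\tilde w_j\rangle\ge\lambda e^{-17K}-o_P(1)\quad(j\in S\setminus\{1\}). \tag{18}$$

**The total $W$ is controlled by $b$.** Put $v_j=1/D_j'$ for $j\in S$, and $v_i=0$ for $i\in B$. The increment of $W$ is $\eta r(v_I-v\cdot x)$ minus its conditional mean. Before the stop, its conditional variance is therefore at most

$$\eta^2E_k(v_I-v_1)^2\le C\eta^2(\|b\|^2+o(1)).$$

Let $Z(k)=\langle\max_{h\le l\le k}(\tilde W(l)-1)^2\rangle$. We have $Z(h)\le|z(h)|$, so Doob's inequality gives

$$EZ(k)\le C\eta^2\sum_{h\le l<k}E\|b(l\wedge\theta)\|^2+o(1). \tag{19}$$

**Conversely, $b$ is controlled by $W$.** In this paragraph vectors are restricted to $S$. For an agent with $\chi>k$, put $p=w/W$. Then $|p-w|=|W-1|$, and $x=T_bp+o(1)$ by (17). Since $b_1=0$ and $\|b\|\le2$,

$$b\cdot(T_bp-p)=\int_0^1\sum_{l<l'}(T_{ub}p)_l(T_{ub}p)_{l'}(b_l-b_{l'})^2\,du\ \ge\ c\,p_1p_jb_j^2\qquad(j\in S).$$

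Hence

$$c\,\tilde w_1\tilde w_jb_j^2\le b\cdot(x-\tilde w)+C\|b\|\,\big(|\tilde W-1|+o(1)\big).$$

With a larger $C$, this also holds for agents who have been stopped with $|\tilde W-1|>1/2$. By (iii), the remaining stopped agents form a fraction $o_P(1)$, and for them the inequality fails by at most $C\|b\|$.

Average over agents, with $j$ chosen so that $|b_j|=\|b\|$. Up to round $\theta$ we have $z=o_P(1)$, so (18) gives

$$\|b(k)\|\le C\sqrt{Z(k)}+o_P(1). \tag{20}$$

The error here can be taken to be at most $2$, so it also tends to zero in mean square.

**Conclusion.** Put $\psi(k)=E\max_{h\le l\le k\wedge\theta}\|b(l)\|^2$. By (19) and (20),

$$\psi(k)\le C\eta^2\sum_{h\le l<k}\psi(l)+o(1).$$

There are at most $K\eta^{-2}$ terms, so Gronwall's inequality gives $\psi\to0$ uniformly. Then $Z(\theta)=o_P(1)$ by (19). So all but a fraction $o_P(1)$ of the agents have $\chi>\theta$ and keep $W$ within any given distance of $1$. The assertion about $D_j$ now follows from (17). ■

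### A.5 Proof of Theorem 6.2

By Theorem 6.1, it suffices to show that $m_t\to x^*$. The coordinates of $\bar Y_t$ differ by at most $t$, so

$$\log(x\cdot e^{\bar Y_t})\ge\max_i\bar Y_{t,i}-\min\{t,-\log\min_ix_i\}.$$

By dominated convergence,

$$\int_0^tG(m_u)\,du=x^*\cdot\bar Y_t-\int\log(x\cdot e^{\bar Y_t})\,dP_0\le\int\min\{t,-\log\min_ix_i\}\,dP_0=o(t).$$

Hence $m_{s_\nu}\to x^*$ for some times $s_\nu\to\infty$.

Suppose that $m_t\not\to x^*$. For a small $\delta<\min_{j\in S}x_j^*$, there is then a first time $t_\nu>s_\nu$ with $|m_{t_\nu}-x^*|=\delta$. On $[s_\nu,t_\nu]$, the coordinates of $m_t$ in $S$ are bounded away from zero. Since $F$ is continuous and preserves supports, so are those of $e^{\bar Y_t}/|e^{\bar Y_t}|$. Thus, on these intervals, $y_j$ is bounded for $j\in S$ and $y_i$ is bounded above for $i\in B$.

Along a subsequence, each $i\in B$ either has $y_{t_\nu,i}$ bounded, or has $y_{t_\nu,i}\to-\infty$ and hence $m_{t_\nu,i}\to0$. Lemma 3.2 gives $m_{t_\nu}\to x^*$, a contradiction. ■

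### A.6 Proof of Proposition 8.1

Suppose that $\sup_k|z(k)|=o_P(1)$. Let $H(k)$ be the restriction of

$$\sum_{j<l}\langle x_jx_l\rangle(e_j-e_l)(e_j-e_l)^\top U$$

to the plane of vectors whose coordinates sum to zero. By (4), $E_kz(k+1)=z(k)+\eta H(k)z(k)$. From (12),

$$\operatorname{tr}H=\tfrac18\langle x_1x_2+x_2x_3-2x_1x_3\rangle+O(\epsilon).$$

The compression of $U$ to this plane has determinant $\epsilon^2+11/64$. So $\det H>0$ whenever the three averages $\langle x_jx_l\rangle$ are positive.

**The trace becomes positive.** Proposition 5.2 applies with $h=0$, $K=1$ and $\varepsilon_\nu\to0$ slowly. It shows that, up to round $\eta^{-2}$, all but a fraction $o_P(1)$ of the agents keep each $D_j$ within any given distance of $1$. Put $v_j=\frac13\sum_lu_{jl}^2$, so that

$$v=\tfrac14(1,1,1)+\tfrac1{192}(18,8,2)+O(\epsilon).$$

For $j\ne l$, (2) gives

$$\operatorname{Cov}_k(x_j',x_l')=-\eta^2\big[x_jx_l(v_j+v_l-x\cdot v)+O(|z|)\big].$$

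Stop each agent's $w$ when some $|D_j-1|$ exceeds $1/2$. By (3), the martingale part of the average of any quadratic function of the stopped $w$ is $o_P(1)$ up to round $\eta^{-2}$. Hence, uniformly for $k\le\eta^{-2}$,

$$\langle x_jx_l\rangle(k)=\frac19-\eta^2\sum_{k'<k}\big\langle x_jx_l(v_j+v_l-x\cdot v)\big\rangle(k')+o_P(1), \tag{21}$$

and $\langle|x(k)-x^*|^2\rangle\le C\eta^2k+o_P(1)$. At $k_*=\lfloor s\eta^{-2}\rfloor$ this gives

$$\operatorname{tr}H(k_*)=\frac s{72}(v_1+v_3-2v_2)+O(\epsilon+s^{3/2})+o_P(1)=\frac s{3456}+O(\epsilon+s^{3/2})+o_P(1),$$

with absolute constants. Fix a small $s>0$, and then a sufficiently small $\epsilon$. With probability tending to one, all $\langle x_jx_l\rangle(k_*)\ge1/10$, and $H(k_*)$ lies in a fixed compact set of operators whose eigenvalues have positive real parts. We work on this event.

**The noise triggers the instability.** Let $q$ be the positive definite quadratic form whose derivative along $\dot z=H(k_*)z$ is $z\cdot z$. It is uniformly comparable to $|z|^2$. Let $\varsigma$ be the first round after $k_*$ at which some $\langle x_jx_l\rangle$ differs from its value at $k_*$ by more than a small constant $\delta$. By (21), there is $s'>0$ such that

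$$\Pr(\varsigma-k_*\ge s'\eta^{-2})\to1. \tag{22}$$

For $k_*\le k<\varsigma$, write $z(k+1)=\hat z+\omega$, where $\hat z=z+\eta H(k)z$. If $\delta$ is small, then $q(\hat z)\ge(1+c\eta)q(z)$. The noise $\omega$ is an average of $N$ conditionally independent centred vectors of size $O(\eta)$. Conditioning on whether $I=1$ shows that $\operatorname{Var}_kx_1'\ge\rho^2\eta^2x_1(1-x_1)$. Therefore

$$E_kq(\omega)=\vartheta\eta^2/N\ \text{ with }\ c\le\vartheta\le C,\qquad E_k|\omega|^3\le C\eta^3N^{-3/2}.$$

Put $d=M\eta/N$ for a constant $M\ge1$. Let $f(z)=\log(q(z)+d)$ and $u=q(\hat z)/(q(\hat z)+d)$. The third derivatives of $f$ are $O(d^{-3/2})$. Taylor expansion at $\hat z$, with the Cauchy–Schwarz inequality for $q$, gives

$$E_kf(z(k+1))-f(z(k))\ge c\eta u+\frac{\vartheta\eta}M(1-u)(1-2u)-C\eta^{3/2}.$$

For large fixed $M$ and small $\eta$, the right side is at least $c'\eta$ with $c'>0$. The second term supplies this bound when $u\le1/4$, and the first when $u>1/4$.

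The range of $f$ has length $O(\log(N/\eta))$. By optional stopping,

$$E_{k_*}(\varsigma-k_*)\le C\eta^{-1}\log(N/\eta)=o(\eta^{-2}).$$

This contradicts (22). ■
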